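# The Price of Linearity for Sufficient Statistics of Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much is lost by requiring the ε-sufficient statistics of a class of functions to be linear. If the parametric Pollard dimension of the class at one scale $h\le c\sqrt\varepsilon$ is $d$, the worst case number of linear statistics is, up to absolute constants, $d\log(1/h)/\log(1+\varepsilon/h)$. At the largest scale this exceeds the number of nonlinear statistics that suffice by a factor of $\varepsilon^{-1/2}$. The loss persists for empirical means of arbitrary bounded features that are continuous in the label. A sparse random scheme attains the bound, while the Gaussian scheme does not.

## 1 Introduction

The classical theory of sufficiency contains a principle of linearization. By the theorem of Darmois, Koopman and Pitman (see [13]), a regular parametric family which has a sufficient statistic of bounded dimension is exponential. Nothing is lost, therefore, by using only empirical means. Guided by this principle, Mendelson and Tishby [15] introduced approximate sufficiency for classes of functions, and took their statistics to be linear from the outset. We ask whether the principle holds in their setting, and if it does not, what linearity costs.

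We first fix some notation. All classes consist of functions from $\Omega$ into $[0,1]$ and satisfy the usual measurability conditions. We write $\mu$ for a probability measure on $\Omega$, $\mu_n$ for the empirical measure of a sample $\omega_1,\dots,\omega_n$, $\delta_\omega$ for evaluation at $\omega$, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants whose values may change.

**Definition 1.1** *A system of $m$ statistics is a map $\Phi$ from functions to $\mathbb R^m$ which depends only on their values on a finite sample. It is ε-sufficient for $\mathcal F$ in $L_2(\mu)$ if $\|f-g\|^2_{L_2(\mu)}<\varepsilon$ whenever $f,g\in\mathcal F$ and $\Phi(f)=\Phi(g)$. The least $m$ for which a linear $\Phi$ has this property is $S_{\mathcal F,\mu}(\varepsilon)$.*

**Definition 1.2** *A feature map is a bounded measurable $\phi:\Omega\times[0,1]\to\mathbb R^m$ which is continuous in its second variable. Its empirical means are*
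$$\Phi_N(f)=\frac1N\sum_{j=1}^N\phi(\omega_j,f(\omega_j)).$$

We assume only that the parametric Pollard dimension satisfies $P_h(\mathcal F)\le d$ at a single scale $h\le c\sqrt\varepsilon$. The class need not be convex, and may be arbitrary below the scale $h$, as happens when a model is correct only up to a small uniform error. The restriction on $h$ is necessary: the class of all Borel functions into $[0,\sqrt\varepsilon]$ has $P_h=0$ for $h>\sqrt\varepsilon$, yet has no ε-sufficient statistics when $\mu$ is non-atomic.

Two bounds follow from known results (see Section 2). By the entropy estimate of Mendelson and Vershynin [16], the values at $Cd\varepsilon^{-1}\log(1/\varepsilon)$ random points are ε-sufficient. By a theorem of Cohen, DeVore, Petrova and Wojtaszczyk [5], they can be compressed to $Cd\log(1/\varepsilon)$ Lipschitz statistics. A principle of linearization would give about that many linear ones.

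We show that, for $d$ large enough and ε small enough (both thresholds are absolute), the worst case of $S_{\mathcal F,\mu}(\varepsilon)$ is equivalent to

$$\Psi(d,h,\varepsilon)=\frac{d\log(1/h)}{\log(1+\varepsilon/h)} \qquad (1.1)$$

(Corollary 4.2 and Theorem 4.4). For $h\le\varepsilon^2$ this is of order $d$, and for $h=\varepsilon$ it is of order $d\log(1/\varepsilon)$. From there it grows linearly in $h$, and at $h=c\sqrt\varepsilon$ its order is

$$\frac d{\sqrt\varepsilon}\log\frac1\varepsilon ,$$

the geometric mean of the two bounds above. Nor do nonlinear features restore the principle. When $h\ge\varepsilon$ and $d\ge C\log(1/\varepsilon)$, there is a class for which no feature map of dimension below $c\Psi$ has ε-sufficient empirical means on large samples (Theorem 4.5).

The estimates in [15] require control of the dimension at all small scales. They use Gaussian matrices, through the theorem of Pajor and Tomczak-Jaegermann [17]; see [14] for its localized subgaussian version. Under our hypothesis at $h=c\sqrt\varepsilon$, a Gaussian matrix may be unable to compress the sample by more than a constant factor (Section 4.4), and we know of no earlier bound better than the sample size. The closest lower bound we know is that of Cohen, Dahmen and DeVore [4], by which recovery that tolerates all Euclidean model errors needs a number of measurements proportional to the ambient dimension. Here the unstructured part of the class is a cube, and substantial compression is possible.

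## 2 Theoretical Background

We collect here the results that will be used without proof.

**Definition 2.1** *A finite set $\sigma\subset\Omega$ is $h$-shattered by $\mathcal F$ if there is $s:\sigma\to\mathbb R$ such that, for every $\sigma'\subset\sigma$, some $f\in\mathcal F$ satisfies $f\ge s+h/2$ on $\sigma'$ and $f\le s-h/2$ on $\sigma\setminus\sigma'$. The parametric Pollard dimension $P_h(\mathcal F)$ is the supremum of the sizes of such sets.*

This parameter is now usually called the fat-shattering dimension. Let $N(t,\mathcal F,X)$ be the least number of balls of radius $t$ in $X$, centered in $\mathcal F$, which cover $\mathcal F$. The first of the following estimates is from [16]. The second is due to Rudelson and Vershynin [18, (1.4)].

**Theorem 2.2** *There are absolute constants $c_0,C_0>0$ such that, for $d\ge1$ and $0<t\le1/2$:*

1. *If $P_{c_0t}(\mathcal F)\le d$, then $\log N(t,\mathcal F,L_2(\nu))\le C_0d\log(2/t)$ for every probability measure $\nu$.*
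2. *If $0<\alpha<1$, $n\ge3d$ and $P_{c_0\alpha t}(\mathcal F)\le d$, then*
$$\log N(t,\mathcal F,L_\infty(\mu_n))\le C_0\,d\,\log\frac n{dt}\,\log^\alpha\frac nd .$$

The first part allows us to work in empirical spaces.

**Lemma 2.3** *Let $0<\varepsilon\le1/2$, $P_{c\sqrt\varepsilon}(\mathcal F)\le d$ and $n=\lceil Cd\varepsilon^{-1}\log(1/\varepsilon)\rceil$. With probability at least $1-e^{-d}$ over an i.i.d. sample, every system which is $(\varepsilon/16)$-sufficient in $L_2(\mu_n)$ is ε-sufficient in $L_2(\mu)$.*

**Proof:** Put $U=\mathcal F-\mathcal F$. By [9, Theorem 11.2], the probability that $\|u\|_{L_2(\mu)}>2\|u\|_{L_2(\mu_n)}+t$ for some $u\in U$ is at most $3\sup_\nu N(ct,U,L_2(\nu))e^{-cnt^2}$. Take $t=\sqrt\varepsilon/2$ and apply Theorem 2.2. ∎

By [5, (1.10)], a compact subset of a Hilbert space which is covered by $2^j$ balls of radius $r$ has a Lipschitz map into $\mathbb R^{26j}$ with fibers of diameter at most $8r$. Applying this to the closure of $\mathcal F$ in $L_2(\mu_n)$, with $r=\sqrt\varepsilon/40$, gives the $Cd\log(1/\varepsilon)$ Lipschitz statistics mentioned above.

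We shall also use four classical facts.

* **Cube slicing** [2]. If the $\xi_s$ are independent and uniform on $[-1,1]$, the density of $\sum\xi_sv_s$ is at most $(\sum v_s^2)^{-1/2}$.
* **Volume of a zonotope** [19]. The volume of $\sum_j[0,g_j]\subset\mathbb R^m$ is the sum of $|\det(g_j)_{j\in B}|$ over all index sets $B$ of size $m$.
* **Edge isoperimetry** [10]. A set $\mathcal C$ of vertices of the discrete cube induces a graph of average degree at most $\log_2|\mathcal C|$.
* **Sign patterns** [20], [8]. Any $s$ polynomials of degree at most $D$ in $r$ real variables have at most $(8eDs)^r$ sign patterns in $\{-,0,+\}^s$.

The idea of the proofs is as follows. Suppose that $|f-g|$ equals $1$ on a set of measure ε and is at most $h$ elsewhere. A sum over a block of $c/h$ sample points meets the large values with probability about $\min\{\varepsilon/h,1\}$, and the block is too short for the small values to cancel a large one. Blocks of random length deal with all shapes of $f-g$ at once. Conversely, the changes in a linear statistic caused by perturbations of size $h$ fill a zonotope. A volume argument shows that this zonotope absorbs a random sparse difference with probability at least $(1+C\varepsilon/h)^{-m}$.

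## 3 Detection and collision estimates

This section states the estimates on which our results rest. Their proofs are given in Section 5. We start with the functional used for the upper bound.

**Definition 3.1** *Fix a sample $\omega_1,\dots,\omega_n$ and an integer $k$. Let $V$, $(i_s)$ and $(\xi_s)$ be independent and uniform on $[0,1]$, $[n]$ and $[-1,1]$ respectively. The block functional of order $k$ is*
$$S=\frac1b\sum_{s=1}^b\xi_s\delta_{\omega_{i_s}},\qquad b=\lceil kV^2\rceil .$$
*We call $b$ its length, and say that $S$ is long if $b\ge\sqrt k$.*

Observe that $|S(v)|\le\|v\|_{L_\infty(\mu_n)}$, and that the length $b\in[k]$ has probability at least $1/(2\sqrt{bk})$.

**Lemma 3.2** *Let $\varepsilon\le1$, $\varepsilon k^2\ge10^4$ and $\theta=\varepsilon k$. Suppose that $|v|\le1$ and $\|v\|^2_{L_2(\mu_n)}\ge\varepsilon/4$. Let $q_b$ be the probability that $|S(v)|>3/k$, given that the length is $b$. Then:*

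1. $\sum_{b=1}^kq_b\ge ck\min\{\theta,1\}$.
2. *If $\theta\ge1$, then $S$ is long and $|S(v)|>3/k$ with probability at least $1-34\theta^{-1/4}$.*

For the lower bounds, let $k\ge4$ be even and $0<p\le1/2$. An *array* is a family of vectors $a_{il}\in\mathbb R^m$, $i\in[n]$, $l\in[k]$. It will record the change in a statistic when the function is raised from $(l-1)/k$ to $l/k$ on the $i$-th cell of a partition. The array is *linear* if $a_{il}=a_i$ does not depend on $l$.

For $x\in[k]^n$, let $x_i^*\in[k]$ be congruent to $x_i+k/2$ modulo $k$. For $A\subset[n]$, let $x^A$ be obtained from $x$ by replacing $x_i$ with $x_i^*$ for all $i\in A$. Set
$$\Delta_i=\sum_{l\le x_i^*}a_{il}-\sum_{l\le x_i}a_{il},\qquad \Delta_A=\sum_{i\in A}\Delta_i .$$
A *triple* is $\tau=(\Lambda,A,A')$ with $A,A'\subset\Lambda\subset[n]$. In a random triple, each $i$ belongs to $\Lambda$ independently with probability $p$, and $A,A'$ are independent uniform subsets of $\Lambda$.

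**Definition 3.3** *The pair $(x,\tau)$ is a collision for an array if*
$$\Delta_A-\Delta_{A'}\in\frac12\sum_{i\in J}[-a_{ix_i},a_{ix_i}] \qquad (3.1)$$
*holds with $J=[n]\setminus\Lambda$. It is a weak collision if (3.1) holds with $J=[n]$.*

**Theorem 3.4** *Let τ be a random triple.*

1. *For every linear array and every $x$, the pair $(x,\tau)$ is a weak collision with probability at least $(1+pk)^{-m}$.*
2. *For every array, at least half of all $x\in[k]^n$ have the property that $(x,\tau)$ is a collision with probability at least $e^{-16pkm}$.*

To defeat all arrays with one class, we count them by their sign patterns, a device of Alon, Frankl and Rödl [1].

**Lemma 3.5** *If $m\le n$, then as the array varies, its set of collisions takes at most $\exp((nk)^4)$ values. The same holds for weak collisions.*

## 4 Application of the estimates

### 4.1 Construction of sufficient statistics

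We treat empirical spaces first.

**Theorem 4.1** *There are absolute constants $c_1,C_1,C_2>0$ with the following property. Let $\varepsilon\le1$, $\varepsilon k^2\ge C_2$, $3d\le n\le dk^3$ and $P_{c_1/k}(\mathcal F)\le d$. If*
$$m\ge \frac{C_1d\log k}{\log(1+\varepsilon k)},$$
*then $m$ independent block functionals $S_1,\dots,S_m$ of order $k$ are ε-sufficient in $L_2(\mu_n)$ with probability at least $1-e^{-d}$.*

**Proof:** We choose $C_1$ before $C_2$. Since $k^2\ge C_2$, we may then assume that $k$ is as large as needed. Put $\theta=\varepsilon k\in[1/k,k]$. It is enough to consider the least admissible $m$, for which $2d\le m\le dk^2/e$, and hence $\binom md\le k^{2d}$.

Let $c_1=c_0/4$ and $U=\mathcal F-\mathcal F$. Apply Theorem 2.2(2) with $(\alpha,t)=(1/2,1/(2k))$ and with $(\alpha,t)=(1/\log k,k^{-7/8}/2)$. Taking differences of centers gives a $1/k$-net $\mathcal N_1\subset U$ and a $k^{-7/8}$-net $\mathcal N_0\subset U$, both in $L_\infty(\mu_n)$, with
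$$\log|\mathcal N_1|\le Cd\log^2k,\qquad\log|\mathcal N_0|\le Cd\log k .$$
Every $u\in U$ with $\|u\|^2_{L_2(\mu_n)}\ge\varepsilon$ is within $1/k$ of some $v\in\mathcal N_1$ with $\|v\|^2_{L_2(\mu_n)}\ge\varepsilon/4$. It therefore suffices to find, for each such $v$, an index $j$ with $|S_j(v)|>1/k$.

For $v\in\mathcal N_1$ fix $\pi v\in\mathcal N_0$ within $k^{-7/8}$ of $v$. Say that $S$ *detects* $z\in\mathcal N_0$ if it is long and $|S(z)|>2/k$. Say that it is *spoiled* for $v$ if it is long and $|S(v-\pi v)|>1/k$. By Hoeffding's inequality, the latter has probability at most $\beta=2\exp(-k^{1/4}/2)$. Hence, except with probability $|\mathcal N_1|(k^2\beta)^d\le k^{-d}$, fewer than $d$ of the $S_j$ are spoiled for each $v\in\mathcal N_1$.

We claim that each $v$ under consideration satisfies one of the following:

(i) $Pr\{|S(v)|>1/k\}\ge c\theta k^{1/4}$;

(ii) $Pr\{S\text{ does not detect }\pi v\}\le(1+\theta)^{-c}$.

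Indeed, let $q$ be the probability that $S$ is long and $|S(v)|>3/k$. Then $\pi v$ is detected with probability at least $q-\beta$. If θ exceeds a large absolute constant, Lemma 3.2(2) gives $1-q+\beta\le35\theta^{-1/4}\le(1+\theta)^{-1/8}$, which is (ii). Otherwise Lemma 3.2(1) gives $\sum q_b\ge c\theta k$. If half of this sum comes from $b<\sqrt k$, then (i) holds, since each such length has probability at least $k^{-3/4}/2$. If not, then $q\ge c\theta/4$. As $\theta\ge1/k$, we get $q-\beta\ge c\theta/8$, and (ii) follows.

Since $m\theta\ge C_1d\log k$, the probability that some $v$ satisfying (i) has $|S_j(v)|\le1/k$ for all $j$ is at most $|\mathcal N_1|\exp(-cm\theta k^{1/4})\le k^{-d}$.

Next consider the elements of $\mathcal N_0$ which obey the bound in (ii). The probability that one of them is detected fewer than $d$ times is at most
$$|\mathcal N_0|\binom md(1+\theta)^{-c(m-d)}\le|\mathcal N_0|\,k^{2d}\,k^{-cC_1d/2}\le k^{-d},$$
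provided that $C_1$ is large enough.

Outside these three exceptional events, every $v$ satisfying (ii) has an $S_j$ which detects $\pi v$ and is not spoiled for $v$. Then $|S_j(v)|>1/k$. Finally, $3k^{-d}\le e^{-d}$. ∎

**Corollary 4.2** *Let $0<\varepsilon\le1/2$, $0<h\le c\sqrt\varepsilon$, $d\ge1$ and $P_h(\mathcal F)\le d$. Then, for every μ,*
$$S_{\mathcal F,\mu}(\varepsilon)\le C\,\Psi(d,h,\varepsilon),$$
*and the statistics may be supported on $Cd\varepsilon^{-1}\log(1/\varepsilon)$ points.*

**Proof:** Take the sample of Lemma 2.3, and apply Theorem 4.1 with accuracy $\varepsilon/16$ and $k=\lfloor c_1/h\rfloor$. Its hypotheses hold when $c$ is small. By concavity, $\log(1+\varepsilon k/16)\ge c'\log(1+\varepsilon/h)$. ∎

The order of the support size is optimal for fixed $d\ge3$ and $\varepsilon\to0$. For a Boolean class containing $0$ the support must be an ε-net, so the lower bound of Komlós, Pach and Woeginger [12] applies.

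### 4.2 The lower bound

From now on μ is Lebesgue measure on $[0,1)$. Let $\varepsilon_0$ be a small and $d_0$ a large absolute constant. For $\varepsilon\le\varepsilon_0$, $d\ge d_0$ and $\varepsilon^2\le h\le1/4$, let $k$ be the least even integer greater than $1/h$, and put
$$p=64\varepsilon,\qquad n=\lceil d/\varepsilon^2\rceil,\qquad L=\frac d{32}\log\frac1p .$$
Divide $[0,1)$ into equal intervals $\Omega_1,\dots,\Omega_n$, and set $I_l=[(l-1)/k,l/k]$. For $y\in[k]^n$, let $Q_y$ consist of all Borel functions with $f(\Omega_i)\subset I_{y_i}$ for every $i$. For $T\subset[k]^n$ put $\mathcal F_T=\bigcup_{y\in T}Q_y$.

Call a triple, or a collision containing it, *wide* if $|A\triangle A'|\ge pn/4$. In that case
$$\|f-g\|^2_{L_2(\mu)}\ge\frac p4\Big(\frac12-\frac1k\Big)^2\ge\varepsilon\quad\text{for all }f\in Q_{x^A},\ g\in Q_{x^{A'}} . \qquad (4.1)$$
As in [12], we keep the dimension small by using sparse random sets.

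**Lemma 4.3** *In each of the following cases there is a set $T$ with $P_h(\mathcal F_T)\le d$ and the stated property.*

1. *Every linear array with $m\log(1+pk)\le L$ has a wide weak collision with $x^A,x^{A'}\in T$.*
2. *Provided that $d\ge C\log(1/\varepsilon)$, every array with $16pkm\le L$ has a wide collision with $x^A,x^{A'}\in T$.*

**Proof:** We prove both parts together, reading "weak collision" for "collision" in the first. We may take the largest admissible $m$, which satisfies $m\le L/p\le n$. Put $R=(nk)^4\le(4d)^4\varepsilon^{-16}$.

Call $x$ *good* for an array if $(x,\tau)$ is a collision with probability at least $e^{-L}$. This depends only on the set of collisions. In the first case let $\mathcal X$ consist of any one point of $[k]^n$. In the second, choose $2R$ independent uniform points. By Theorem 3.4, Lemma 3.5 and the inequality $e^R2^{-2R}<1$, we can fix $\mathcal X$ so that it contains a good point for every array. The hypothesis on $d$ gives $|\mathcal X|\le2^{d/16}$.

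By Chernoff's inequality, a random triple fails to be wide with probability at most $e^{-pn/16}\le e^{-L}/2$. Choose $M=\lceil4Re^L\rceil$ independent triples $\tau_j=(\Lambda_j,A_j,A_j')$, and let
$$T=\{x^{A_j},x^{A'_j}:\ x\in\mathcal X,\ j\le M\}.$$
The probability that some array has no wide collision $(x,\tau_j)$ with $x\in\mathcal X$ is at most $e^R\exp(-Me^{-L}/2)\le e^{-R}$.

It remains to bound the dimension. By the choice of $d_0$ and $\varepsilon_0$, we have $M\le p^{-d/16}$. Consider the event that some $\sigma\subset[n]$ of size $d$ satisfies $|\Lambda_j\cap\sigma|\ge d/4$ for at least 32 indices $j$. Its probability is at most
$$\binom nd\big(M2^dp^{d/4}\big)^{32}\le p^{-3d}\big(p^{d/8}\big)^{32}=p^d .$$
Fix triples for which neither exceptional event occurs. On any σ of size $d$, the number of restrictions of elements of $T$ is then at most
$$|\mathcal X|\Big(\sum_{i<d/4}\binom di+64\Big)\le2^{d/16}\big(2^{0.82d}+64\big)<2^d .$$

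Suppose that $d$ points were $h$-shattered, and take σ containing the indices of their cells. Any two of the $2^d$ shattering functions differ by at least $h>1/k$ at one of these points. The corresponding elements of $T$ would thus have $2^d$ different restrictions to σ, a contradiction. ∎

**Theorem 4.4** *For every $\varepsilon\le\varepsilon_0$, $d\ge d_0$ and $0<h\le1/4$ there is a class with $P_h(\mathcal F)\le d$ and*
$$S_{\mathcal F,\mu}(\varepsilon)\ge c\,\Psi(d,h,\varepsilon).$$

**Proof:** First let $h\ge\varepsilon^2$, and take $\mathcal F_T$ from Lemma 4.3(1). Let Φ be linear, with $m\log(1+pk)\le L$, and put $a_i=\Phi(1_{\Omega_i})/k$. The lemma gives a wide triple with $\Delta_A-\Delta_{A'}=\sum t_ia_i$ and $|t_i|\le1/2$. Write $t_i=t_i^+-t_i^-$, and on $\Omega_i$ set
$$f=(x_i^A-t_i^+)/k,\qquad g=(x_i^{A'}-t_i^-)/k .$$
Then $f\in Q_{x^A}$, $g\in Q_{x^{A'}}$ and $\Phi(f)=\Phi(g)$. By (4.1), Φ is not ε-sufficient. Hence $S_{\mathcal F_T,\mu}(\varepsilon)\ge L/\log(1+pk)$. This is at least $c\Psi$, because $pk\le128\varepsilon/h$ and $\log(1/h)\le2\log(1/\varepsilon)$.

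If $h<\varepsilon^2$, then $\Psi\le2d$. Take all functions into $[0,1]$ which are constant on each of $d$ equal intervals; their dimension is $d$. The kernel of $m\le d/2$ linear functionals meets $[-1,1]^d$ in a polytope, and a vertex $u$ of this polytope has at least $d/2$ coordinates equal to $\pm1$. The functions $u^+$ and $u^-$ have the same statistics and squared distance at least $1/2$. ∎

Only step functions were used in this proof, so the theorem also holds on a finite domain.

### 4.3 Empirical means

As in the classical theorem, the feature map is now fixed while the sample grows. It may depend in any way on $\mathcal F$, μ and ε.

**Theorem 4.5** *Let $\varepsilon\le\varepsilon_0$, $\varepsilon\le h\le1/4$ and $d\ge C\log(1/\varepsilon)$. There is a class with $P_h(\mathcal F)\le d$ such that the following holds for every feature map of dimension*
$$m\le c\,\frac{dh}\varepsilon\log\frac1\varepsilon .$$
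*For almost every i.i.d. sequence $(\omega_j)$ and all sufficiently large $N$, the empirical means $\Phi_N$ are not ε-sufficient in $L_2(\mu)$.*

Let $\Phi_{N,i}$ be the part of the sum $\Phi_N$ contributed by sample points in $\Omega_i$. Evaluating it at constant functions, define the array
$$a_{il}^N=\Phi_{N,i}(l/k)-\Phi_{N,i}((l-1)/k).$$
The range of $\Phi_{N,i}$ need not be convex, so we must show that the segments in (3.1) can be realized exactly. We use a fixed point argument related to Kane's construction of designs [11].

**Lemma 4.6** *Fix $i,l$, and let $D_N$ be the set of all $\Phi_{N,i}(f)-\Phi_{N,i}(g)$ with $f,g:\Omega_i\to I_l$ Borel. Almost surely, $\frac12[-a^N_{il},a^N_{il}]\subset D_N$ for all large $N$.*

**Proof:** Write $I_l=[s,t]$. Let $H$ be the span of the vectors
$$v(B,y)=\int_B\big(\phi(\omega,y)-\phi(\omega,s)\big)d\mu(\omega),\qquad B\subset\Omega_i\text{ Borel},\ y\in I_l .$$
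For each rational $y$, the integrand lies in $H$ almost everywhere on $\Omega_i$. By continuity this holds for all $y$ simultaneously, so $D_N\subset H$ almost surely. We may assume that $\rho=\dim H\ge1$. Choose a basis $v_r=v(B_r,y_r)$, $r\in[\rho]$. Also put $(B_0,y_0)=(\Omega_i,t)$ and $v_0=v(B_0,y_0)$, so that $a^N_{il}\to v_0$.

Assign the even indices $j$ to group $0$, and the odd indices cyclically to groups $1,\dots,\rho$. The sample points are almost surely distinct, so the values of $f,g$ at them can be prescribed independently.

For group $r$, divide $[-1,1]$ into equal consecutive time intervals, one for each of its indices $j\le N$. If $\omega_j\in B_r$, move the pair $(f(\omega_j),g(\omega_j))$ linearly from $(s,y_r)$ to $(y_r,s)$ during the interval of $j$. If $\omega_j\in\Omega_i\setminus B_r$, keep the pair at $(s,s)$. The contribution of the group to $\Phi_{N,i}(f)-\Phi_{N,i}(g)$ is a continuous path $\gamma^N_r:[-1,1]\to H$. By the strong law of large numbers and the boundedness of φ, uniformly in $u$,
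$$\gamma_0^N(u)\to\frac{uv_0}2,\qquad\gamma_r^N(u)\to\frac{uv_r}{2\rho}\quad(r\ge1).$$

Thus $\Gamma_N(u)=\sum_{r\ge1}\gamma_r^N(u_r)$ converges uniformly on $[-1,1]^\rho$ to a linear isomorphism $\Gamma:\mathbb R^\rho\to H$. Moreover, the vector $\zeta=u_0a^N_{il}/2-\gamma_0^N(u_0)\in H$ tends to $0$ uniformly in $u_0\in[-1,1]$. For large $N$, the map
$$u\mapsto\Gamma^{-1}\big(\zeta+\Gamma u-\Gamma_N(u)\big)$$
therefore sends the cube into itself. By Brouwer's theorem it has a fixed point, at which $\Gamma_N(u)=\zeta$. Hence $u_0a^N_{il}/2=\gamma_0^N(u_0)+\Gamma_N(u)\in D_N$. ∎

**Proof of Theorem 4.5:** Take $\mathcal F_T$ from Lemma 4.3(2). For small $c$, the bound on $m$ gives $16pkm\le L$. Let $N$ be so large that Lemma 4.6 applies to all $i,l$. The array $(a^N_{il})$ has a wide collision with $x^A,x^{A'}\in T$, say
$$\Delta_A-\Delta_{A'}=\sum_{i\notin\Lambda}t_ia^N_{ix_i},\qquad |t_i|\le1/2 .$$
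For $i\in\Lambda$, set $f=x_i^A/k$ and $g=x_i^{A'}/k$ on $\Omega_i$. For $i\notin\Lambda$, choose $f,g:\Omega_i\to I_{x_i}$ with $\Phi_{N,i}(f)-\Phi_{N,i}(g)=-t_ia^N_{ix_i}$. Then $\Phi_N(f)=\Phi_N(g)$, and (4.1) completes the proof. ∎

**Remark 1** *For $h\le c\sqrt\varepsilon$, linear features attain this bound on the same class. Apply Corollary 4.2, with accuracy $\varepsilon/4$, to the compact subclass of functions which are constant on each cell. Write the resulting statistic as $\sum_ig_if|_{\Omega_i}$ with $g_i\in\mathbb R^m$, and put $\phi(\omega,y)=g_iy$ on $\Omega_i$. The cell frequencies tend to $1/n$. By compactness, for large $N$ the equality $\Phi_N(f)=\Phi_N(g)$ forces the step functions formed by the sample averages of $f$ and $g$ to be within $\sqrt\varepsilon/2$. These step functions are uniformly within $h$ of $f$ and $g$, so $\Phi_N$ is ε-sufficient.*

### 4.4 Example

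We now compare block functionals with the Gaussian functionals of [15]. Let $h\le\sqrt\varepsilon\le1/2$. Let $\mathcal F$ consist of all Borel functions into $[0,h/2]$, together with the constant $f_0=\sqrt\varepsilon+h/2$. Then $P_h(\mathcal F)\le1$.

Take $n$ distinct sample points and an $m\times n$ standard Gaussian matrix $G$, with $m\le cn$. With probability at least $3/4$, the set $G[-1,1]^n$ contains the Euclidean ball of radius $cn$ about the origin. This is the dual form of the embedding of $\ell_2^m$ into $\ell_1^n$ (see [7]). By Markov's inequality, $\|G\mathbf 1\|_2\le3\sqrt{mn}$ with probability at least $8/9$.

If $m\le c'nh^2/\varepsilon$, then on these two events there is $w\in[-h/4,h/4]^n$ with $Gw=(\sqrt\varepsilon+h/4)G\mathbf 1$. A function into $[0,h/2]$ with values $h/4+w_i$ on the sample has the same statistics as $f_0$, and is at distance at least $\sqrt\varepsilon$ from it.

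Thus, for $\varepsilon\le h\le c\sqrt\varepsilon$ and the sample size of Lemma 2.3, the Gaussian scheme needs at least $cd(h/\varepsilon)^2\log(1/\varepsilon)$ statistics in the worst case. Block functionals need only $Cd(h/\varepsilon)\log(1/\varepsilon)$. The resulting scheme uses nothing about the class except $d$ and $h$:

1. Draw $n=\lceil Cd\varepsilon^{-1}\log(1/\varepsilon)\rceil$ independent points according to μ.
2. Put $k=\lfloor c_1/h\rfloor$ and $m=\lceil C\Psi(d,h,\varepsilon)\rceil$.
3. Draw $m$ independent block functionals of order $k$ on the sample.

They are ε-sufficient in $L_2(\mu)$ with probability at least $1-2e^{-d}$. Higher confidence is obtained by increasing $d$.

## 5 Proofs of the estimates

We begin with the detection estimate. Its first part is in the spirit of Erdős's converse to the Hsu–Robbins theorem [6].

**Proof of Lemma 3.2:** Write $v_s=v(\omega_{i_s})$. Given the length and the positions, cube slicing yields
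$$Pr\{|S(v)|\le3/k\}\le\frac{6b}{k\,(\sum_{s\le b}v_s^2)^{1/2}} . \qquad (5.1)$$
Put $Y_s=(kv_s/12)^2$ and $\Sigma_b=Y_1+\dots+Y_b$. By (5.1), $q_b\ge\frac12Pr\{\Sigma_b\ge b^2\}$.

The $Y_s$ are independent copies of a variable $Y\le k^2$ whose mean is at least $M=\min\{\varepsilon k^2/576,k\}\ge16$. For the first part it suffices to prove that $\sum_{b\le k}Pr\{\Sigma_b\ge b^2\}\ge cM$. Scaling $Y$ down, we may assume that $\mathbb EY=M$.

Suppose first that $\mathbb EY1_{\{Y\le M^2\}}\ge M/2$, and let $M/8\le b\le M/4$. The sum of $b$ copies of $Y1_{\{Y\le M^2\}}$ has mean $a\ge bM/2\ge\max\{2b^2,M^2/16\}$. Its variance is at most $M^2a\le16a^2$. By the Paley–Zygmund inequality, $Pr\{\Sigma_b\ge b^2\}\ge1/68$. There are at least $M/16$ such integers $b$, which settles this case.

Otherwise $\mathbb EY1_{\{Y>M^2\}}\ge M/2$. For $b\ge M/2$ put $p_b=Pr\{Y\ge b^2\}$. Markov's inequality gives $bp_b\le2$, so
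$$Pr\{\Sigma_b\ge b^2\}\ge1-e^{-bp_b}\ge bp_b/3 .$$
When $Y>M^2$, the integers in $[\sqrt Y/2,\sqrt Y]$ lie in $[M/2,k]$ and have sum at least $Y/8$. Hence $\sum_{M/2\le b\le k}bp_b\ge M/16$, and the first part follows.

For the second part, $b\ge k\theta^{-1/2}\ge\sqrt k$ except with probability $\theta^{-1/4}$. Given such a length, $\sum_{s\le b}v_s^2$ has mean at least $b\varepsilon/4\ge\sqrt\theta/4$, and its variance is at most its mean. By Chebyshev's inequality it is at least $b\varepsilon/8$, except with probability $16\theta^{-1/2}$. The right side of (5.1) is then at most $17\theta^{-1/2}$. Adding the three probabilities proves the claim. ∎

For linear arrays, the collision estimate follows from one volume computation. For general arrays we compare each large change with the small changes that could have occurred in the same cell.

**Proof of Theorem 3.4:** For $J\subset[n]$ and $\kappa>0$ put
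$$Z(J,x)=[0,\kappa]^m+\frac12\sum_{i\in J}[0,a_{ix_i}] .$$
The small cube ensures that the volume is positive. There are finitely many choices of $J,x,\tau$, and the right side of (3.1) is closed. We can therefore fix κ so small that (3.1) holds whenever $Z(J,x)+\Delta_A$ meets $Z(J,x)+\Delta_{A'}$.

*Part 1.* Let $Z=Z([n],x)$, and condition on Λ. The function $\psi(y)=Pr\{y\in Z+\Delta_A\}$ has integral $\mathrm{vol}\,Z$. It vanishes outside $Z_\Lambda=Z+\sum_{i\in\Lambda}[0,\Delta_i]$. Also,
$$\int\psi^2=\mathbb E\,\mathrm{vol}\big((Z+\Delta_A)\cap(Z+\Delta_{A'})\big)\le\mathrm{vol}\,Z\cdot Pr\{\text{weak collision}\mid\Lambda\}.$$
By the Cauchy–Schwarz inequality, the last probability is at least $\mathrm{vol}\,Z/\mathrm{vol}\,Z_\Lambda$.

Here $\Delta_i=\pm ka_i/2$. Up to translation, $Z_\Lambda$ is thus obtained from $Z$ by multiplying the generators indexed by Λ by $1+k$. The determinant formula gives $\mathbb E\,\mathrm{vol}\,Z_\Lambda\le(1+pk)^m\,\mathrm{vol}\,Z$. The claim follows from Jensen's inequality.

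*Part 2.* Fix $x$ and Λ, and let $J=[n]\setminus\Lambda$ and $Z=Z(J,x)$. Define
$$\eta(v)=1-\frac{\mathrm{vol}(Z\cap(Z+v))}{\mathrm{vol}\,Z}=\frac{\|1_Z-1_{Z+v}\|_1}{2\,\mathrm{vol}\,Z}.$$
This function is even, subadditive and bounded by $1$. We first show that
$$Pr\{\text{collision}\mid x,\Lambda\}\ge2^{-K},\qquad K=\sum_{i\in\Lambda}\eta(\Delta_i). \qquad (5.2)$$

Let $W$ be uniform on $Z$ and independent of $A,A'$. Put $X=W+\Delta_A$ and
$$\mathcal C(X)=\{B\subset\Lambda:\ X\in Z+\Delta_B\}.$$
Given $X$, the set $A$ is uniform on $\mathcal C(X)$. Its neighbor $A\triangle\{i\}$ belongs to $\mathcal C(X)$ exactly when $W\pm\Delta_i\in Z$, where the sign is determined by $A$. This has probability $1-\eta(\Delta_i)$. The expected degree of $A$ in $\mathcal C(X)$ is therefore $|\Lambda|-K$, and edge isoperimetry gives
$$\mathbb E\log_2|\mathcal C(X)|\ge|\Lambda|-K .$$
A collision occurs whenever $A'\in\mathcal C(X)$. By Jensen's inequality, this has probability $2^{-|\Lambda|}\mathbb E|\mathcal C(X)|\ge2^{-K}$, which proves (5.2).

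Next we bound the mean of $K$ when $x$ is uniform and Λ is random. For $i\in J$ set
$$w_i(J,x)=1-\frac{\mathrm{vol}\,Z(J\setminus\{i\},x)}{\mathrm{vol}\,Z(J,x)} .$$
This is the share of the determinant formula contributed by sets containing the $i$-th generator. Each set has $m$ elements, so $\sum_{i\in J}w_i(J,x)\le m$.

Let $i\in\Lambda$, and let $x^{i,l}$ be $x$ with its $i$-th coordinate replaced by $l$. The body $Z(J\cup\{i\},x^{i,l})$ contains both $Z$ and $Z+a_{il}/2$. Its volume is therefore at least $(1+\eta(a_{il}/2))\,\mathrm{vol}\,Z$, whence
$$w_i(J\cup\{i\},x^{i,l})\ge\tfrac12\eta(a_{il}/2)\ge\tfrac14\eta(a_{il}).$$
Up to sign, $\Delta_i$ is a sum of $a_{il}$ over distinct indices $l$. Consequently
$$\eta(\Delta_i)\le4\sum_{l=1}^kw_i(J\cup\{i\},x^{i,l}).$$
The set $J\cup\{i\}$ is independent of the event $i\in\Lambda$, and $x_i$ is uniform on $[k]$. Hence
$$\mathbb E\,1_{\{i\in\Lambda\}}\eta(\Delta_i)\le4pk\,\mathbb E\,w_i(J\cup\{i\},x)=\frac{4pk}{1-p}\,\mathbb E\,1_{\{i\in J\}}w_i(J,x).$$
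Summing over $i$ gives $\mathbb EK\le8pkm$. By Markov's inequality, $\mathbb E(K\mid x)\le16pkm$ for at least half of all $x$. For these $x$, the claim follows from (5.2) and Jensen's inequality. ∎

**Proof of Lemma 3.5:** For fixed $(x,\tau)$, condition (3.1) says that a system $\sum_{j\in J}t_jg_j=v$ has a solution in $[-1,1]^J$, where $v$ and the $g_j$ depend linearly on the array. If the polytope of solutions is nonempty it has a vertex. At a vertex, the $g_j$ with $|t_j|<1$ are linearly independent.

To decide (3.1), it is therefore enough to try every set $B\subset J$ of at most $m$ indices, every choice of $t_j=\pm1$ outside $B$, and every set of $|B|$ rows. One checks that the corresponding minor is nonzero, that the solution given by Cramer's rule lies in $[-1,1]^B$, and that it satisfies the remaining equations. Each trial is decided by the signs of at most $3m+1$ polynomials of degree at most $m+1$.

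There are $(5k)^n$ pairs $(x,\tau)$. Altogether this gives at most $(5k)^n3^n2^m(3m+1)\le(120k)^n$ polynomials in $nkm$ variables. The logarithm of the number of their sign patterns is at most
$$nkm\log\big(8e(m+1)(120k)^n\big)\le(nk)^4 .$$
∎
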